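# The Tractable Shapes of Position Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** A position graph records how tokens are ordered along rows and columns. Its *shape* is the bipartite graph whose vertices are the rows and columns and whose edges are the tokens. We study induced subgraph isomorphism between consistent position graphs, parameterized by the size of the pattern. The shape of the pattern must belong to a fixed class $\mathcal K$, while its orders are unrestricted. We classify this problem for every recursively enumerable class $\mathcal K$, with no closure assumption. It is fixed-parameter tractable if $\mathcal K$ has bounded treewidth and excludes two explicit kinds of large subgraphs, which we call bundles and cascades. Otherwise it is W[1]-complete. The main tool is a lifting lemma, which uses the orders to pass hardness from a small part of a pattern to the whole pattern.

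## 1 Introduction

Finding a table or a form in a document means finding tokens that are aligned in a prescribed way. Assaf, Davot, Lardeux and Saubion [4] model this task as induced subgraph isomorphism between position graphs. They prove it NP-complete and ask for its maximal tractable fragments. Patterns are usually much smaller than documents, so we ask for fixed-parameter tractability: which patterns with $k$ tokens can be found among $n$ tokens in time $f(k)\,n^{O(1)}$?

Constraint satisfaction has a standard way of making such a question precise. One restricts the graph that says which variables interact and leaves the constraints free. For binary constraints, the answer is bounded treewidth [13, 14]. Here the corresponding graph is the *shape* of the pattern, which says which rows meet which columns.

The hardness proofs for constraint satisfaction do not carry over. Nothing assigns a token of the pattern to a particular part of the target, so the pattern may occur in unintended ways. Grohe's embedding conjecture for ordinary graphs meets the same obstacle [7, 13]. Even the case of full tables is Lin's theorem on bicliques [18].

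We show that the orders of a position graph overcome this obstacle for all shapes at once. Treewidth alone turns out to be the wrong measure, since some classes of treewidth two are hard. The right measure, *intricacy*, is the largest $t$ such that the shape has treewidth at least $t$, contains a $t$-bundle, or contains a $t$-cascade (Definition 3).

**Contributions.** For consistent position graphs, we obtain:

- an algorithm running in time $2^{O(k)}n^{c(t)}$ for patterns whose shape has intricacy less than $t$ (Theorem 1),
- four kinds of induced subgraphs, one of which occurs in every shape of large intricacy (Lemma 4),
- a lifting lemma that transfers hardness from these subgraphs to any connected shape containing them (Lemma 5),
- W[1]-completeness for every recursively enumerable class of shapes of unbounded intricacy (Theorem 2).

Unless FPT = W[1], this identifies all tractable fragments defined by a recursively enumerable class of pattern shapes. We do not classify fragments that also restrict the orders.

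**Organization.** Section 2 defines shapes and intricacy. Section 3 gives the algorithm. Section 4 describes shapes of large intricacy, and Section 5 proves their hardness. Section 6 compares the result with earlier work.

## 2 Shapes of Position Graphs

### 2.1 Shapes and Orderings

A position space is a finite set of tokens with two strict partial orders $<_h$ and $<_v$, each a disjoint union of chains. The maximal chains are its rows and columns. Its position graph has an arc labeled $h$ or $v$ for each comparable pair.

By [4], the space is *consistent* exactly when its rows and columns can be numbered so that $<_h$ follows the column numbers and $<_v$ follows the row numbers. Such a numbering can be computed in linear time. All position graphs below are consistent. All bipartite graphs are finite and simple, and their two *sides* are called rows and columns.

**Definition 1 (Shape).** The shape of a position graph is the bipartite graph on its rows and columns with one edge for each token, joining the row and the column of that token.

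An *ordering* of a bipartite graph is a linear order on its vertices. An ordered bipartite graph defines a position graph on its edges: $(r,c)<_h(r,c')$ when $c<c'$, and $(r,c)<_v(r',c)$ when $r<r'$. This position graph is consistent, and every consistent position graph arises in this way. Isolated vertices play no role and are discarded.

**Definition 2 (Peers and Embeddings).** Two distinct vertices are *peers* if they have a common neighbor. An *embedding* between ordered bipartite graphs is an injective map $\varphi$ that preserves sides and edges, and satisfies $\varphi(x)<\varphi(y)$ for all peers $x<y$.

**Property 1.** *The position graph of $H$ is isomorphic to an induced subgraph of the position graph of $G$, with labels preserved, if and only if $H$ embeds in $G$.*

*Proof.* An induced copy preserves both sharing and not sharing a row, and likewise for columns. It therefore defines an injective map on rows and columns. This map preserves edges, and it preserves the order of peers because arcs are preserved. Conversely, an embedding maps tokens to tokens and arcs to arcs. By injectivity, tokens that are not aligned have images that are not aligned. ∎

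For a class $\mathcal K$ of bipartite graphs, we study the following problem.

> **Match($\mathcal K$)**
> **Input:** consistent position graphs $H$ and $G$, where the shape of $H$ belongs to $\mathcal K$.
> **Parameter:** the number $k$ of tokens of $H$.
> **Question:** is $H$ isomorphic to an induced subgraph of $G$, with labels preserved?

### 2.2 Intricacy

**Definition 3 (Bundles, Cascades, Intricacy).**

- A *$t$-bundle* consists of two *hubs* $u,v$ and $t$ paths of length at least three from $u$ to $v$ with disjoint interiors. These paths are its *strands*. We allow $u=v$, in which case the strands are cycles through $u$.
- A *$t$-cascade* consists of distinct *hubs* $u_0,\dots,u_t$ and disjoint sets $C_1,\dots,C_t$ of size $t$. Every vertex of $C_i$ is adjacent to $u_{i-1}$ and $u_i$.
- The *intricacy* $\iota(B)$ is the largest $t$ such that $B$ has treewidth at least $t$ or contains a $t$-bundle or a $t$-cascade as a subgraph.

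Intricacy does not increase when passing to a subgraph, and it is attained on a connected component.

**Example 1.** Take a header row, a header column, and a body with one token in each of $t$ rows and $t$ columns. The shape is a $t$-bundle with strands of length three. A sequence of rows, each sharing many columns with the next, gives a cascade. Both shapes have treewidth two. Forests have intricacy at most one, and the patterns in the NP-hardness proof of [4] have trees as their shapes.

## 3 Shapes of Bounded Intricacy

For an ordered bipartite graph $B$, let $B^+$ be obtained by adding, for each vertex $w$, an edge between every two consecutive neighbors of $w$. Apart from injectivity, being an embedding is a binary constraint problem with constraint graph $B^+$.

We use two classical facts. Call a vertex set *balanced* for $W$ if every component left by its removal contains at most $|W|/2$ vertices of $W$.

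- If the treewidth is less than $t$, every $W$ has a balanced set of size at most $t$. Conversely, if every $W$ has one of size at most $s$, the treewidth is $O(s)$ (see [9, Chapter 7]).
- An *$X$-path* is a path with two distinct ends in $X$. If there are no $m$ disjoint $X$-paths, then at most $2m$ vertices suffice to meet all $X$-paths (Gallai [12]).

**Lemma 1.** *There is a function $g$ such that, if $\iota(B)<t$, then $B^+$ has treewidth at most $g(t)$ for every ordering of $B$.*

*Proof.* Assume $t\ge2$. Call two distinct vertices *tied* if they have at least $t^2$ common neighbors. A vertex tied to $t$ others would be the hub of a $t$-bundle made of 4-cycles. A path of $t$ ties would give a $t$-cascade. Hence the components of the graph of ties have at most $t^t$ vertices.

Fix a set $W$. Take a balanced set for $W$ in $B$ of size at most $t$, and close it under ties. The result $S$ is balanced and has size $s\le t^{t+1}$. Call the components of $B-S$ *pieces*. Let $X$ be the set of vertices outside $S$ with a neighbor in $S$. Let $Y$ consist of the vertices of $X$ whose piece contains another vertex of $X$.

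We first bound $|Y|$. Every $X$-path in $B-S$ extends to a path or cycle of length at least three with its ends in $S$. Thus $ts^2$ disjoint $X$-paths would give a $t$-bundle. So some set $Z$ of at most $2ts^2$ vertices outside $S$ meets all $X$-paths of $B-S$.

For each $y\in Y\setminus Z$, take a shortest path from $y$ to $Z$ within its piece, and extend it by an edge from $y$ to $S$. These paths have disjoint interiors, since each component of $B-S-Z$ contains at most one vertex of $X$. Consider those with given ends in $S$ and $Z$. Fewer than $t^2$ have length two, since the ends are not tied. Fewer than $t$ are longer, since there is no $t$-bundle. Hence $|Y|\le |Z|\,(1+s(t^2+t))$.

Give each $x\in X\setminus Y$ a weight, equal to the number of vertices of $W$ in its piece. Choose $x^*\in X\setminus Y$ such that the total weights strictly before and strictly after $x^*$ are both at most $|W|/2$. Delete from $B^+$ the sets $S$ and $Y$, the vertex $x^*$, and, for each vertex of $S$, its last $B$-neighbor before $x^*$, if there is one. If $X=Y$, delete only $S\cup Y$.

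An edge of $B^+$ between different pieces joins consecutive neighbors of a vertex of $S$. If it survives, its ends lie in $X\setminus Y$ and are both before or both after $x^*$. Each remaining component therefore lies in one piece, in the pieces weighted before $x^*$, or in those weighted after $x^*$. So the deleted set is balanced for $W$ in $B^+$, and its size is bounded in terms of $t$. ∎

**Theorem 1.** *A consistent pattern with $k$ tokens whose shape has intricacy less than $t$ can be detected in a consistent position graph with $n$ tokens in time $2^{O(k)}n^{c(t)}$, where $c(t)$ depends only on $t$.*

*Proof.* Convert the pattern and the target into ordered bipartite graphs $B$ and $G$. Compute an optimal tree decomposition of $B^+$ in time $2^{O(k)}$. Its width is at most $g(t)$.

We apply color coding [3]. One can compute $2^{O(k)}\log n$ colorings of $V(G)$ with $|V(B)|\le2k$ colors such that every set of $|V(B)|$ vertices receives distinct colors in one of them. For each coloring, run the usual dynamic program, recording the image of the current bag and the set of colors used. Distinct colors ensure injectivity. Every other condition concerns a vertex or an edge of $B^+$ and is checked within a bag. ∎

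## 4 Shapes of Large Intricacy

The reductions will need induced subgraphs. In an *induced bundle* we allow an edge between the hubs, but no other extra edge. Two vertex sets are *anticomplete* if they are disjoint and no edge joins them. The first lemma is a bipartite form of a known principle about connected graphs with many marked vertices [1, 10].

**Lemma 2.** *For all $h,d$ there is $m$ with the following property. Let $u$ be a vertex of a bipartite graph $B$, and let $F$ be a connected induced subgraph of $B-u$ containing at least $m$ neighbors of $u$. Then $B$ has an induced $h$-bundle, or some vertex of $F$ is adjacent to $d$ neighbors of $u$ in $F$.*

*Proof.* Mark the neighbors of $u$ in $F$. Shrink $F$ to a minimal connected induced subgraph containing them. For every unmarked $y$, the graph $F-y$ now has at least two components, and each contains a marked vertex.

We use the following observation twice. Let $R\subseteq V(F)$ be connected. Let $y_1,y_2,\dots$ be distinct, pairwise nonadjacent vertices of $F-R$, each with a neighbor in $R$. If $y_i$ is unmarked, let $D_i$ be a component of $F-y_i$ not containing $R$. Otherwise let $D_i=\emptyset$. No $D_i$ contains a neighbor of $R$. For $j\ne i$, the set $R\cup\{y_j\}\cup D_j$ is therefore connected and avoids $y_i$. It follows that the sets $D_i\cup\{y_i\}$ are pairwise anticomplete. Each is connected and contains a marked vertex.

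Suppose first that some vertex $z$ has degree at least $d+h$ in $F$. Either it has $d$ marked neighbors, or it has $h$ unmarked neighbors $y_i$. In the second case, apply the observation with $R=\{z\}$. In each $D_i\cup\{y_i\}$, take a shortest path from $y_i$ to a marked vertex. These paths form an induced $h$-bundle with hubs $z$ and $u$.

Suppose now that all degrees are less than $d+h$. If $m$ is large, a breadth-first search tree of $F$ has a path $R$ from its root with $10h$ vertices that are marked or have degree at least three. Choose $w_1,\dots,w_{2h}$ among them, in order along $R$ and at mutual distance at least five.

Each unmarked $w_i$ has a neighbor $y_i\notin R$. Since $R$ is a shortest path, these $y_i$ are distinct and nonadjacent, and the neighbors of $y_i$ on $R$ are within distance two of $w_i$. For $j\le h$, take the segment of $R$ from $w_{2j-1}$ to $w_{2j}$, and add $D_i\cup\{y_i\}$ for each of its unmarked ends $w_i$. This gives $h$ pairwise anticomplete connected sets, each with at least two marked vertices. In each set, take a path of minimum length joining two marked vertices. With $u$, these paths form an induced $h$-bundle whose hubs coincide. ∎

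**Lemma 3.** *For every $h$ there is $b$ such that every bipartite graph containing a $b$-bundle contains $K_{h,h}$ or an induced $h$-bundle.*

*Proof.* Let $u,v$ be the hubs, and put $X=(N(u)\cup N(v))\setminus\{u,v\}$. In the graph induced by the interior of each strand, take a shortest $X$-path. It is induced and has no inner vertex in $X$. There are three possibilities for its ends: both lie in $N(u)$, both lie in $N(v)$, or one lies in $N(u)\setminus N(v)$ and the other in $N(v)\setminus N(u)$.

Keep the paths of the most frequent kind, exchanging $u$ and $v$ if necessary so that each has an end in $N(u)$. Any $h$ of them that are pairwise anticomplete give an induced $h$-bundle. Assume from now on that there is no induced $h$-bundle.

By Ramsey's theorem, any large enough family of these paths has a large subfamily in which every two paths are joined by an edge. Its union is connected. Lemma 2 gives a vertex $z$ on one of these paths that is adjacent to an end of many of the others. Keep only those others and repeat.

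For $b$ large enough, $2h$ rounds leave distinct vertices $z_1,\dots,z_{2h}$ and $h4^h$ paths such that every $z_i$ is adjacent to an end of every path. Each path has an end adjacent to at least $h$ of the $z_i$. By the pigeonhole principle, $h$ of these ends share $h$ neighbors. ∎

We also use a theorem of Abrishami, Alecu, Chudnovsky, Hajebi and Spirkl [1] on graphs without strong blocks, which builds on [17]. We need only the following consequence.

*For all $a,h$, every bipartite graph of large enough treewidth contains a subdivision of $K_a$ as a subgraph, or contains $K_{h,h}$, or contains an induced subdivision of the $h\times h$ wall.*

**Definition 4 (Obstruction).** An *obstruction of order $h$* in a bipartite graph is an induced subgraph of one of four types: the *table* $K_{h,h}$, a subdivided $h\times h$ wall, an induced $h$-bundle, or an $h$-cascade.

**Lemma 4.** *For every $h$ there is $N$ such that every bipartite graph of intricacy at least $N$ has an obstruction of order $h$.*

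*Proof.* By Lemma 3, we may assume that there is no $b$-bundle. Then there is no $K_{b+1,b+1}$ and no subdivision of $K_{2b+2}$, since both contain one. If the treewidth is large, the theorem just quoted applies.

It remains to treat an $N$-cascade. Choose $m$ large in terms of $b$ and $h$, and $N$ large in terms of $m$. Keep the hubs $u_0,\dots,u_m$. For $i\le m$, keep $b+h+1$ vertices of $C_i$ with the same neighbors among these hubs, and let $c_i$ be one of them. The hubs and the vertices $c_i$ induce a connected graph $J$.

Each $c_i$ has degree at most $b$ in $J$, since there is no $K_{b+1,b+1}$. If $u_j$ is adjacent to $c_i$ with $i\ne j$, then $u_j$, $u_i$ and two kept vertices of $C_i$ form a 4-cycle. For different $i$, these cycles meet only in $u_j$. So the hubs also have degree at most $b$.

As $m$ is large, $J$ has an induced path of length $2h$ between two hubs. Replacing each $c_i$ on this path by $h$ kept vertices of $C_i$ gives an induced $h$-cascade. ∎

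## 5 Hardness of Subgraph Isomorphism

The class $\mathcal K$ need not contain the obstructions themselves. An obstruction may be a tiny part of a shape, with arbitrary attachments to the rest, and our reductions must tolerate this.

**Definition 5 (Robust Hardness).** A type of obstruction is *robustly hard* if there are a W[1]-hard problem and computable functions $h,f$ with the following property. The input is an instance $I$ with parameter $k$ and a connected bipartite graph $B$ that has an obstruction of this type of order $h(k)$. From it one can compute, in time $f(|B|)\,|I|^{O(1)}$, an ordering $H$ of $B$ and an ordered bipartite graph $G$ such that $H$ embeds in $G$ exactly when $I$ is positive.

### 5.1 The Lifting Lemma

Let $B$ be a connected bipartite graph, and let $A$ be a connected induced subgraph with at least one edge. Call the vertices of $B-A$ *outer*.

**Construction 1 (Roots and Lifted Pattern).** The peer relation of $B$ makes its rows a connected graph. Let $Q$ be a largest component of this graph after the rows of $A$ are deleted. Choose a row $r_0$ of $A$ with a peer in $Q$. Order $Q$ by decreasing distance to $r_0$ in the peer graph on $Q\cup\{r_0\}$. If there are no outer rows, let $Q=\emptyset$ and choose any row $r_0$.

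Do the same for columns, obtaining a column $c_0$ of $A$. We call $r_0$ and $c_0$ the *roots*. Extend these orders to a linear order on all outer vertices.

Given an ordering of $A$, the *lifted pattern* $H$ is $B$ ordered with the outer vertices first and $A$ last. A vertex of $A$ is *reachable* if it ends an increasing sequence that starts at a root and whose consecutive terms are peers in $A$.

**Construction 2 (Lifted Target).** A *model* is an ordered bipartite graph $T$ with a side-preserving map $p:V(T)\to V(A)$. We say that $x$ lies *over* $p(x)$. A *section* is an embedding $\sigma$ of $A$ in $T$ that is increasing on each side and satisfies $p\circ\sigma=\mathrm{id}$.

The *lifted target* $G_T$ is the disjoint union of $B-A$ and $T$, in this order, with the following additional edges. An outer vertex $y$ is joined to $x\in V(T)$ whenever $y$ is adjacent to $p(x)$ in $B$.

**Lemma 5 (Lifting).** *If $T$ has a section, then $H$ embeds in $G_T$. Conversely, let $\varphi$ be any embedding of $H$ in $G_T$.*

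1. *Every reachable vertex is mapped into $T$.*
2. *If $w\in V(A)$ is mapped to a vertex over $w$, then all neighbors of $w$ in $A$ are mapped into $T$.*

*Proof.* A section, extended by the identity on the outer vertices, is an embedding.

For (1), we first show that some vertex of $Q\cup\{r_0\}$ is mapped into $T$. Two outer vertices that are peers in $G_T$ are peers in $B$, since a common neighbor $x$ in $T$ can be replaced by $p(x)$. If $Q\cup\{r_0\}$ were mapped to outer vertices, its image would therefore be a set of $|Q|+1$ outer rows, connected in the peer graph of $B$. This contradicts the choice of $Q$.

Since $T$ comes last in $G_T$, membership in $T$ propagates upward: if $x<y$ are peers and $\varphi(x)\in V(T)$, then $\varphi(y)\in V(T)$. From every vertex of $Q$, an increasing sequence of peers leads to $r_0$. So $r_0$ and all reachable rows are mapped into $T$. Columns are treated in the same way.

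For (2), the vertices $w$ and $\varphi(w)$ have the same number $d$ of outer neighbors, and in both cases these come first. A neighbor of $w$ in $A$ is preceded by at least $d$ neighbors of $w$. Its image cannot be among the first $d$ neighbors of $\varphi(w)$. ∎

If all of $A$ is mapped into $T$, then $\varphi$ restricts to an embedding of $A$ in $T$. It remains to order each obstruction suitably, wherever its roots lie.

When a reduction produces several models, we let $G$ be the disjoint union of their lifted targets. Since $H$ is connected, it embeds in $G$ exactly when it embeds in one of them. We also use a consequence of perfect hashing [3]. Given finite sets $X$ and $Y$, one can compute in time $f(|X|)\,|Y|^{O(1)}$ an *inverting family*: a family of maps $Y\to X$ containing a left inverse of every injection $X\to Y$.

### 5.2 Tables

**Lemma 6.** *Tables are robustly hard.*

*Proof.* Deciding whether a bipartite graph $T$ contains $K_{k,k}$ is W[1]-hard [18]. Take $A=K_{k,k}$ and put the roots first, so that all vertices are reachable. Order $T$ arbitrarily, and let $p$ range over inverting families on the two sides. If $T$ contains $K_{k,k}$, one of these models has a section. If $H$ embeds in a lifted target, then $A$ embeds in $T$ by Lemma 5. ∎

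### 5.3 Walls

In a subdivided wall, the *branch vertices* are those of degree three. A *thread* is a path between two branch vertices whose inner vertices have degree two.

Consider constraint problems with one variable for each branch vertex of the $k\times k$ wall and one binary constraint for each thread. Their constraint graphs have unbounded treewidth, so satisfiability is W[1]-hard with parameter $k$ ([13]; see [7, Lemma 3.1]).

Let $m$ be the number of threads and put $L=10m+10$. By passing to a coarser subwall, a large enough subdivided wall yields an induced subdivision $A$ of the $k\times k$ wall whose threads are all longer than $2L$.

**Construction 3 (Wall Model).** Choose a set of *tree threads* forming a spanning tree on the branch vertices. If $r_0$ is an inner vertex of a thread, include that thread. Let $e_1,e_2,\dots$ be the other threads, and choose an end $w_i$ of each $e_i$.

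Deleting the $10i$-th edge of each $e_i$, counted from $w_i$, leaves a spanning tree $\Lambda$ of $A$. Order the rows by their distance from $r_0$ in $\Lambda$, and the columns by their distance from $c_0$ in $\Lambda$. Break ties arbitrarily.

The model $T$ has one copy of each branch vertex for each value of its variable. For each thread and each pair of values allowed by its constraint, join the corresponding copies by a new copy of the thread. Let $p$ send copies to originals, and order $T$ so that $p$ is nondecreasing.

**Lemma 7.** *Walls are robustly hard.*

*Proof.* A solution gives a section. Conversely, every vertex of $A$ is reachable, by steps of length two in $\Lambda$. An embedding of $H$ in $G_T$ thus restricts to an embedding of $A$ in $T$. By their degree, branch vertices go to copies of branch vertices.

Given a thread and one of its ends, list the rows at distances $1,\dots,L$ along the thread from that end. The *profile* records whether each step in this list goes up or down in the ordering. The embedding preserves profiles.

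Seen from $w_i$, the thread $e_i$ goes up and then down, with its peak at a distance between $10i-2$ and $10i+1$. Seen from its other end, it only goes up. The profile of a tree thread has no peak. Hence $e_i$ is mapped onto a copy of itself, and both its ends are mapped over themselves.

Now let $e$ be a tree thread, and let $w$ be an end of $e$ farthest from $r_0$ in $\Lambda$. Seen from $w$, the thread $e$ starts downward, while the other two threads at $w$ start upward. So if $w$ is mapped over itself, then $e$ is mapped onto a copy of itself, and its other end is also mapped over itself.

Every branch vertex is an end of some $e_i$, or is joined by a tree thread to a branch vertex farther from $r_0$. By induction on decreasing distance, all branch vertices are mapped over themselves and all threads onto their own copies. The selected values satisfy every constraint. ∎

### 5.4 Bundles

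We view a permutation as a finite set of points with two linear orders $<_1$ and $<_2$. In Segregated Permutation Pattern Matching, we are given permutations $\pi$ and $\tau$. In each, a nonempty initial segment of $<_2$ is declared *low* and the other points *high*. We seek an injection $\pi\to\tau$ that preserves both orders and both kinds of points. This problem is W[1]-hard with parameter $k=|\pi|$ [6, Theorem 5.3].

We may assume that $\pi$ has at least two low points, by adding to both permutations a low point that is first in both orders. We then add to each a *marker* $*$, placed first in $<_1$ and just after the low points in $<_2$. The other points are *ordinary*. Solutions correspond to order-preserving injections with $*\mapsto *$.

**Construction 4 (Bundle Models).** Let $A$ be an induced $(k+3)$-bundle with hubs $u,v$. Choose two strands whose union contains the roots, and let $Z$ be the subgraph they induce. Order the rows of $Z$ by their distance from $r_0$ in $Z$, and its columns by their distance from $c_0$. Index the other $k+1$ strands by the points of $\pi$.

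Let $\chi:\tau\to\pi$ fix $*$ and range over an inverting family on the ordinary points. The model $T_\chi$ consists of $Z$ and, for each point $y$ of $\tau$, a new strand from $u$ to $v$ that copies the strand of $\chi(y)$. The map $p$ sends copies to originals.

Write the strand of a point $y$ as $u=y_0,y_1,\dots,y_\ell=v$, where $\ell\ge3$ depends on the strand. Order both $A$ and $T_\chi$ as follows:

1. first $Z$,
2. then the vertices $y_1$, according to $<_1$,
3. then the vertices $y_j$ with $1<j<\ell-1$, according to $j$ and then $<_1$,
4. then the vertices $y_{\ell-1}$, according to $<_2$.

Finally, make one change on the marker strand. If its length $\ell$ is at least four, move $*_{\ell-3}$ to the very end. If $\ell=3$, move $*_1$ to the very beginning.

**Lemma 8.** *Bundles are robustly hard.*

*Proof.* A solution gives a section of $T_\chi$ when $\chi$ is its left inverse. Conversely, let $\varphi$ embed $H$ in the lifted target of some $T=T_\chi$.

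*All of $A$ is mapped into $T$.* The vertices of $Z$ are reachable. Apart from a vertex moved to the beginning, each $y_1$ and each $y_{\ell-1}$ has an earlier peer in $Z$. Each remaining $y_j$ has the earlier peer $y_{j-2}$. So every vertex is reachable, except possibly $*_1$ when the marker strand has length three.

Each hub therefore has at least three neighbors mapped into $T$, and so is mapped to a hub of $T$. If the marker strand has length three, the hubs lie on different sides. Then $\varphi(u)=u$, and Lemma 5(2) places $\varphi(*_1)$ in $T$.

*Strands outside $Z$ stay outside $Z$.* Every strand is mapped onto a strand of the same length, forward or backward. The backward case requires the hubs to be on the same side, so that all lengths are even. The hubs $v$ and $\varphi(v)$ have equally many neighbors in $Z$, and these precede their other neighbors in $A$ and $T$, respectively. Hence no $y_{\ell-1}$ is mapped into $Z$.

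*The marker is preserved.* An ordinary strand cannot be mapped backward onto an ordinary strand, since this would reverse the order of the two neighbors of its middle vertex. For the same reason, the marker strand cannot be mapped backward onto the marker strand. At most one strand is mapped onto the marker strand, so the strand of some low point $x$ is mapped forward onto an ordinary strand. In particular, $\varphi$ fixes the hubs.

Suppose that the marker strand is mapped onto the ordinary strand of a point $y$. There are three cases.

- The map is forward and $\ell\ge4$. Then $*_{\ell-3}>*_{\ell-1}$, but $y_{\ell-3}<y_{\ell-1}$.
- The map is forward and $\ell=3$. Then $*_1<v$, but $y_1>v$.
- The map is backward, so $u=v$ and $\varphi(*_{\ell-1})=y_1$. The last inner vertex of the strand of $x$ is an earlier peer of $*_{\ell-1}$. Its image is the last inner vertex of an ordinary strand, which comes after $y_1$.

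Each case contradicts the preservation of the order of peers. So the marker strand goes to the marker strand, and all strands outside $Z$ are mapped forward. The order at $u$ shows that $<_1$ is preserved on ordinary points. The order at $v$ shows that $<_2$ is preserved on all points. This gives a solution. ∎

### 5.5 Cascades

We reduce from the following problem. There are variables $x_1,\dots,x_s$ with explicitly given finite domains, and $z$ constraints of the form $\alpha(x_i)\le\beta(x_j)$. Here $i<j$, and $\alpha,\beta$ are given maps into $\{1,\dots,n\}$. The parameter is $s+z$.

This problem is W[1]-hard, by reduction from Multicolored Clique [9]. Use one variable for each vertex and each edge of the clique, and require each edge to have the selected ends. An equality $\alpha=\beta$ is expressed by $\alpha\le\beta$ and $n+1-\alpha\le n+1-\beta$. We may assume that the first constraint is always true.

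By symmetry, assume that the hubs of the cascade are rows. Put $M=2s+4$ and keep the hubs $u_0,\dots,u_M$. A column between $u_{j-1}$ and $u_j$ has *letter* $j$. Let $A$ consist of these hubs, $z+1$ columns of letter $1$, and $2z+1$ columns of every other letter.

**Construction 5 (Cascade Model).** Order the rows of $A$ by their distance from $r_0$. The column order starts with a *prefix* containing one column of each letter. The prefix starts with $c_0$ and proceeds by increasing distance from the letter of $c_0$. It is followed by $z$ *rounds*, one for each constraint, each reading
$$2,3,\dots,M,\quad M,\dots,3,2,1.$$

In the model $T$, the row $u_{2i+1}$ has one copy for each value of $x_i$, for $1\le i\le s$. Every other row has a single copy. Rows are ordered according to their originals.

The columns of $T$ are arranged in a sequence of *slots*, each carrying a letter. This sequence is obtained from the column sequence of $A$ by replacing the ascending part $2,\dots,M$ of each round with $n$ consecutive *blocks* $2,\dots,M$. A slot with letter $j$ contains one column for each pair of rows over $u_{j-1}$ and $u_j$, adjacent to exactly those two rows. Columns are ordered by slot.

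For the round of a constraint $\alpha(x_i)\le\beta(x_j)$, make the following deletions among its blocks:

- for each value $a$ of $x_i$, keep its column of letter $2i+1$ only in block $\alpha(a)$,
- for each value $a'$ of $x_j$, keep its column of letter $2j+1$ only in block $\beta(a')$.

The map $p$ sends copies to originals.

**Lemma 9.** *Cascades are robustly hard.*

*Proof.* Given a solution, select the corresponding rows. In the round of $\alpha(x_i)\le\beta(x_j)$, take the ascending letters up to $2i+1$ from block $\alpha(x_i)$, and the others from block $\beta(x_j)$. All remaining columns have a unique copy between the selected rows. This gives a section.

Conversely, all vertices of $A$ are reachable, so an embedding of $H$ in $G_T$ restricts to an embedding of $A$ in $T$. The images of $u_0,\dots,u_M$ form a path in the peer graph of $T$. Along this path, the index changes by one at each step.

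The model has $M/2+1$ rows of even index. Two of them, $u_0$ and $u_M$, have only one peer and cannot be inner vertices of the path. If the ends of the path had odd indices, it would need $M/2$ inner rows of even index, which is impossible. So the path uses all rows of even index, and its ends are $u_0$ and $u_M$. It visits the indices in increasing or decreasing order. The decreasing order is impossible, since $u_{M-1},u_M$ have $2z+1$ common neighbors in $A$, whereas $u_0,u_1$ have only $z+1$ in $T$.

Thus every row is mapped over itself, which selects a value for each variable. Letters are preserved, and each slot has at most one column between selected rows. The $z+1$ columns of letter $1$ are mapped to their own copies.

Consider any round but the first, together with the letter $1$ just before it. Consecutive columns in this sequence are peers, so their images increase. The first and last of them are mapped to their own copies. The $M$ descending columns occupy distinct slots and end in the last slot of the round. The ascending columns precede them, and so lie within the $n$ blocks of this round. Letter $2i+1$ precedes letter $2j+1$, which gives $\alpha(x_i)\le\beta(x_j)$. The first constraint holds by assumption. ∎

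### 5.6 The Dichotomy

**Theorem 2.** *Let $\mathcal K$ be a recursively enumerable class of bipartite graphs. If $\mathcal K$ has bounded intricacy, then Match($\mathcal K$) is fixed-parameter tractable. Otherwise it is W[1]-complete under deterministic many-one fpt-reductions.*

*Proof.* The first statement is Theorem 1. Membership in W[1] holds because the occurrence of a pattern is expressed by an existential first-order sentence.

Assume that the intricacy is unbounded. Call a component $B_0$ of a graph *maximal* if no component with more edges contains a subgraph isomorphic to $B_0$. Among the components of intricacy at least $N$, one with the most edges is maximal. By Lemma 4, maximal components of members of $\mathcal K$ have obstructions of arbitrarily large order. Fix one of the four types for which this holds. By Lemmas 6–9, it is robustly hard.

Let $I$ be an instance of the corresponding W[1]-hard problem, with parameter $k$. Enumerate $\mathcal K$ until reaching a graph $B$ with a maximal component $B_0$ that has an obstruction of this type of order $h(k)$. The time spent and the size of $B$ are bounded by a computable function of $k$.

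Robust hardness gives an ordering $H_0$ of $B_0$ and a target $G_0$ such that $H_0$ embeds in $G_0$ exactly when $I$ is positive. Let $H'$ be any ordering of $B-B_0$. Output the disjoint unions $H_0+H'$ and $G_0+H'$. Both define consistent position graphs, and the first has shape $B$.

If $I$ is positive, the pattern embeds in the target. Conversely, suppose that it embeds. Let $j$ be the number of components of $H'$ isomorphic to $H_0$ as position graphs. By maximality, a copy of $H_0$ inside $H'$ occupies one of these $j$ components entirely. The pattern has $j+1$ components isomorphic to $H_0$, so one of them is mapped into $G_0$. Hence $I$ is positive. ∎

**Corollary 1.** *Assume FPT $\ne$ W[1], and let $\mathcal K$ be recursively enumerable.*

1. *Match($\mathcal K$) is fixed-parameter tractable if and only if the same holds for the class of all subgraphs of members of $\mathcal K$.*
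2. *If $\mathcal K$ has bounded degree, then Match($\mathcal K$) is fixed-parameter tractable if and only if $\mathcal K$ has bounded treewidth.*

*Proof.* Intricacy does not increase in subgraphs. A $t$-bundle or a $t$-cascade has a vertex of degree at least $t$. ∎

## 6 Related Work and Limitations

### 6.1 Structural restrictions and subgraph isomorphism

Grohe, Schwentick and Segoufin [14] classified conjunctive queries by their underlying graphs. Theorem 2 is the analogous statement for position graphs. For arbitrary target graphs, induced subgraph isomorphism is W[1]-hard for every infinite recursively enumerable class of patterns [8]. The tractable cases here exist because the target is also a position graph.

Grohe's embedding conjecture [7, 13] proposes treewidth as the dividing line for ordinary subgraph isomorphism. Lin [18] proved hardness for bicliques, and Chen, Grohe and Lin [7] proved it for grids and walls. Jansen and Marx [16] classified hereditary pattern classes with respect to randomized polynomial time and Turing kernels.

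The closest construction to our lifted target is the product of [7], which also keeps part of the pattern fixed and replicates the rest. There, rigidity is proved from the geometry of each class. In Lemma 5 it comes from the choice of an order, and the outer part is arbitrary. Since our proof depends on this choice, it does not decide the conjecture for unordered graphs.

### 6.2 Permutations and ordered structures

The graph $B^+$ adapts the constraint graph that Ahal and Rabinovich [2] associate with a permutation. Lemma 8 rests on the hardness result of Bruner and Lackner [6]. Restrictions on the target are a separate question, addressed for first-order logic by [5] for ordered structures and by [11] for graphs.

The freedom to order the pattern is necessary in Theorem 2, unless FPT = W[1]. Consider the bundles of Example 1, with the header row required to come first among the rows and the header column first among the columns. Once the two headers are guessed, it remains to find a $t\times t$ permutation pattern among the ones of a matrix. If the matrix can be divided into $t\times t$ nonzero zones, it contains the pattern. Otherwise its twin-width is bounded in terms of $t$, and [5] applies. This is the method of Guillemot and Marx [15], and it makes these patterns fixed-parameter tractable. Lemma 8 shows that moving a single column across the header column already makes them hard.

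## 7 Conclusion

We have classified induced subgraph isomorphism between consistent position graphs for every recursively enumerable class of pattern shapes. The problem is fixed-parameter tractable when treewidth, bundles and cascades are all bounded, and W[1]-complete otherwise. Unless FPT = W[1], the classes $\{B:\iota(B)<t\}$ therefore form an increasing sequence of tractable fragments, and every tractable fragment of this kind lies in one of them.

Classes that also restrict the orders remain to be classified. Section 6.2 shows that such a classification must account for tractable cases of unbounded intricacy.
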